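# Zeroth-order minimization of expectation-valued Lipschitz functions without a smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an $L_0$-Lipschitz function on $\mathbb R^n$, possibly nonsmooth and nonconvex, that is observed through sampled values of variance at most $\nu^2$ and minimized over a closed convex set. Smoothing schemes fix a radius $\delta$ in advance and pay a power of $L_0/\epsilon$ to reach a $(\delta,\epsilon)$-stationary point. We remove both features at a cost polynomial in $n$. Given a resolution $\alpha$ and an initial gap $\Delta$, our method uses $\tilde{\mathcal O}\big(n^3(1+\tfrac{\Delta}{\alpha})(1+\tfrac{\nu^2}{\alpha^2})\big)$ evaluations. It returns a single point that is $(\delta,120\alpha/\delta)$-stationary for every $\delta\le D$ simultaneously, where $L_0$ and $D$ enter only through logarithms. With exact values, $(\delta,\epsilon)$-stationarity therefore costs $\tilde{\mathcal O}(n^3\Delta/(\delta\epsilon))$ evaluations. This dependence on $\delta$ and $\epsilon$ was previously available with gradients and weak convexity. The dependence on $\Delta$, $\alpha$ and $\nu$ is optimal up to logarithms, and the limit points of an anytime version are almost surely Clarke stationary.

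## I. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\xi)],\tag{1}$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, for instance a Cartesian product of such sets. We use the model of Shanbhag and Yousefian [1]. The mean $f$ is $L_0$-Lipschitz, while the samples need only have variance at most $\nu^2$. The case $\nu=0$ is that of exact values, and $\Delta$ bounds the initial optimality gap. Without constraints, $x$ is $(\delta,\epsilon)$-stationary if some convex combination of Clarke subgradients taken within distance $\delta$ of $x$ has norm at most $\epsilon$. Three lines of work are relevant.

*(a) Nonsmooth nonconvex optimization.* Goldstein's conceptual method [2] lowers $f$ by $\delta\epsilon$ at any point that is not $(\delta,\epsilon)$-stationary, so it stops within $\Delta/(\delta\epsilon)$ steps. The difficulty lies in implementing a step. Randomized implementations use $\tilde{\mathcal O}(L_0^2/\epsilon^2)$ values and gradients per step [3, 4]. The resulting complexity extends to stochastic gradients [5] and is optimal when the dimension is unrestricted [6]. Deterministic methods need exponentially many queries [7, 8].

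The closest earlier result is the cutting-plane method of Davis et al. [4]. It uses $\tilde{\mathcal O}(nL_0/\epsilon)$ values and gradients per step in general, and $\tilde{\mathcal O}(n)$ under weak convexity. Davis and Jiang [9] search over radii and obtain local nearly linear convergence for functions with quadratic growth and smooth substructure.

*(b) Zeroth-order methods.* Spherical smoothing with radius $\eta$ is applied to (1) in [1], which obtains $\mathcal O(\eta^{-2}\epsilon^{-4})$ evaluations and limit points that are $2\eta$-Clarke stationary; see also [10, 11]. For Lipschitz samples, Kornowski and Shamir [12] obtain $\mathcal O(nL_0^2\Delta/(\delta\epsilon^3))$ evaluations. Buzaglo and Kornowski [13] extend this rate to convex constraints, up to logarithms.

*(c) Adaptive sampling distributions.* Fitting a Gaussian to a sublevel set goes back to Gaussian adaptation [14] and evolution strategies [15]. Lee and Valiant [16] minimize star-convex functions by smoothing a monotone transform of the objective. Lattimore and György [17] adapt a covariance using one-point Hessian estimates in convex problems. We borrow these ideas, but assume no form of convexity.

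*Motivation.* The radius in [1] is left to the user, and its effect on complexity is raised there as a topic for further study. A large radius can hide descent directions, while a small one amplifies noise. Different radii also define different objectives. Smoothing at radius $\delta$ changes $f$ by up to $L_0\delta$, far more than the decrease $\delta\epsilon$ being sought, so progress at one radius may undo progress at another.

> *Can one point be made stationary at all radii at once, from function values alone, with each Goldstein step costing only a polynomial in $n$ and $\log(L_0/\epsilon)$ value estimates?*

*Contributions.* We answer this question affirmatively.

(i) *Rate and complexity guarantees.* Theorem 1 gives the guarantee stated in the abstract. To our knowledge, it is the first bound for general Lipschitz functions that is polynomial in $n$ and $\Delta/(\delta\epsilon)$ and polylogarithmic in $L_0/\epsilon$, even among methods using exact gradients. For $\nu=0$ and $\mathcal X=\mathbb R^n$, the comparison is as follows.

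| Method | Function class | Oracle | Calls, up to logarithms |
|---|---|---|---|
| [12] | Lipschitz | values | $nL_0^2\Delta/(\delta\epsilon^3)$ |
| [4] | Lipschitz | values, gradients | $nL_0\Delta/(\delta\epsilon^2)$ |
| [4] | weakly convex | values, gradients | $n\Delta/(\delta\epsilon)$ |
| Theorem 1 | Lipschitz | values | $n^3\Delta/(\delta\epsilon)$ |

(ii) *Adaptivity and optimality.* The same output adapts to unknown smoothness, weak convexity or convexity. Proposition 3 shows that the dependence on $\Delta$, $\alpha$ and $\nu$ can be improved by at most logarithmic factors.

(iii) *Almost sure guarantees.* An anytime version retains the rate, and its limit points satisfy $0\in\partial f(x)+\mathcal N_{\mathcal X}(x)$, with no enlargement of the subdifferential.

**Notation.** We write $\mathbb B(x,\delta)$ for the closed Euclidean ball, $\Pi_{\mathcal X}$ for the projection, $\mathcal N_{\mathcal X}$ for the normal cone, and $f^*\triangleq\inf_{\mathcal X}f$. The derivative along a vector $w$ is $\partial_w$. We set $\operatorname{clip}(s)\triangleq\min\{1,\max\{0,s\}\}$ and apply it to a symmetric matrix through its eigenvalues. Matrices carry the Frobenius inner product, and $\tilde{\mathcal O}$ hides polylogarithmic factors.

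## II. Stationarity and Gaussian smoothing

Let $\partial f$ be the Clarke generalized gradient [18]. The set $\partial_\delta f(x)\triangleq\operatorname{conv}\bigcup_{x'\in\mathbb B(x,\delta)}\partial f(x')$ is convex and compact.

**Definition 1 (Stationarity gap).** For $x\in\mathcal X$ and $\delta>0$, let
$$\Gamma_\delta(x)\triangleq\min_{g\in\partial_\delta f(x)}\ \max_{x'\in\mathcal X\cap\mathbb B(x,\delta)}g^T(x-x').$$
We call $x$ *$(\delta,\epsilon)$-stationary* if $\Gamma_\delta(x)\le\delta\epsilon$.

If $\mathcal X=\mathbb R^n$, then $\Gamma_\delta(x)=\delta\operatorname{dist}(0,\partial_\delta f(x))$ and this is the usual notion. In general, the gap controls a projected residual like that of [1].

**Lemma 1 (Gap and residual).** Suppose $\Gamma_\delta(x)\le\delta\epsilon$, let $g$ attain the minimum, and set $x^+\triangleq\Pi_{\mathcal X}[x-\frac\delta\epsilon g]$. Then $\|x-x^+\|\le\delta$ and $\operatorname{dist}(-g,\mathcal N_{\mathcal X}(x^+))\le\epsilon$.

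*Proof.* Let $h=\|x-x^+\|$. The projection inequality gives $\frac\epsilon\delta h^2\le g^T(x-x^+)$. If $h>\delta$, the feasible point $x+\frac\delta h(x^+-x)$ shows that $g^T(x-x^+)\le\epsilon h$, a contradiction. The second claim follows from $\frac\epsilon\delta(x-x^+)-g\in\mathcal N_{\mathcal X}(x^+)$. ∎

Fix a resolution $\alpha>0$ and a largest radius $D>0$, and let
$$\mathcal R\triangleq\{2^{-j}D: j=0,1,\ldots\}\cap[60\alpha/L_0,\infty).$$

**Definition 2 (Descent fields).** Let $\delta>0$ and $\kappa\in\{0,1\}$. A point $x\in\mathcal X$ has a *$(\delta,\kappa)$-descent field* if there is a vector $v$ with $x+v\in\mathcal X$ and $\|v\|\le\delta$ such that
$$g^T\big(v-\kappa(x'-x)\big)\le-60\alpha\tag{2}$$
whenever $x'\in\mathbb B(x,\delta)$, $f(x')\ge f(x)-60\alpha$ and $g\in\partial f(x')$.

The field is constant when $\kappa=0$ and points toward $x+v$ when $\kappa=1$. Taking $x'=x$ shows that it can exist only if $\delta\ge60\alpha/L_0$.

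**Lemma 2 (Points without descent fields).** Suppose $x$ has no $(\delta,\kappa)$-descent field with $\delta\in\mathcal R$ and $\kappa\in\{0,1\}$.

(i) $\Gamma_\delta(x)\le120\alpha$ for all $\delta\in(0,D]$.

(ii) If $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$, then $f(x)\le f(\bar x)+120\alpha+5\rho\|\bar x-x\|^2$ for all $\bar x\in\mathcal X\cap\mathbb B(x,D)$.

*Proof.* (i) Otherwise, the minimax theorem gives $v$ with $x+v\in\mathcal X\cap\mathbb B(x,\delta)$ and $g^Tv\le-120\alpha$ on $\partial_\delta f(x)$. Choose $\delta'=2^{-j}D\in(\delta/2,\delta]$. Then $v/2$ defines a $(\delta',0)$-descent field.

(ii) Suppose $\bar x$ violates the inequality. Put $v=\bar x-x$ and choose $\delta=2^{-j}D\in[\|v\|,2\|v\|)$. For $x'$ and $g$ as in Definition 2 we have $\|\bar x-x'\|\le3\|v\|$. Hence
$$g^T(\bar x-x')\le f(\bar x)-f(x')+\tfrac92\rho\|v\|^2\le-60\alpha,$$
so $v$ defines a $(\delta,1)$-descent field. ∎

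Our method rests on part (iii) of the next lemma, a variant of the classical gradient estimate for positive solutions of the heat equation. If a bounded function is monotone along $e$, then its smoothed Hessian applied to $e$ is controlled by its smoothed slope along $e$.

**Lemma 3 (Properties of Gaussian smoothing).** Let $\bar h:\mathbb R^d\to[0,1]$ be Borel, let $u\sim\mathrm N(a,C)$ with $C\succeq I$, and let $e$ be a unit vector. Set $\zeta=C^{-1}(u-a)$ and
$$p(a,C)=\mathbb E[\bar h(u)],\qquad g=\mathbb E[\bar h(u)\zeta],\qquad H=\mathbb E[\bar h(u)(\zeta\zeta^T-C^{-1})].$$

(i) $\nabla_ap=g$ and $\nabla_Cp=H/2$.

(ii) $\mathbb E\|\zeta\|^2\le d$, $\ \mathbb E\|\zeta\zeta^T-C^{-1}\|_F^2\le d(d+1)$, and $\mathbb E\|(\zeta\zeta^T-C^{-1})e\|^2\le d+1$.

(iii) Let $M\ge4$ and $b\ge\exp(-M^2/4)$. Suppose $h:\mathbb R^d\to[0,1]$ is Lipschitz, $|h-\bar h|\le b$, and $\partial_eh\ge-8\cdot\mathbf 1_{\mathcal U}$ a.e. for a Borel set $\mathcal U$. Then
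$$\|He\|\le Mg^Te+5Mb+16M\,\mathbb P(u\in\mathcal U).$$

*Proof.* Part (i) follows by differentiating the Gaussian density. In (ii) equality holds when $C=I$, and the general case follows from $\|C^{-1/2}\|\le1$.

For (iii), fix a unit vector $v$. Put $Y=v^T\zeta$ and $Q=(M+Y)e^T\zeta-v^TC^{-1}e$. Then $Y$ is a centered Gaussian of variance at most one, and
$$\mathbb E[\bar hQ]=Mg^Te+v^THe,\qquad(\mathbb EQ^2)^{1/2}\le M+2.$$
Gaussian integration by parts and the bound $(M+Y)_+\le2M+(Y-M)_+$ give
$$\mathbb E[hQ\mathbf 1_{\{Y>-M\}}]=\mathbb E[(M+Y)_+\partial_eh]\ge-16M\,\mathbb P(u\in\mathcal U)-8\exp(-M^2/2).$$
By Cauchy–Schwarz, both $|\mathbb E[hQ\mathbf 1_{\{Y\le-M\}}]|$ and $|\mathbb E[(\bar h-h)Q]|$ are at most $(M+2)b$. Therefore
$$-v^THe\le Mg^Te+(2M+12)b+16M\,\mathbb P(u\in\mathcal U).$$
Maximize over $v$ and use $M\ge4$. ∎

## III. A randomized zeroth-order algorithm

**Assumption 1 (Problem properties).**

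(i) $f$ is $L_0$-Lipschitz on $\mathbb R^n$.

(ii) $\mathcal X$ is closed and convex, and a point $x_0\in\mathcal X$ with $f(x_0)-f^*\le\Delta$ is given, where $\Delta>0$.

(iii) Each evaluation uses a fresh independent sample $\xi$, and $\mathbb E|\tilde f(x,\xi)-f(x)|^2\le\nu^2$ for all $x$.

All evaluations will lie within distance $2\alpha/L_0$ of $\mathcal X$.

To find a descent step, we encode it in a bounded score on $\mathbb R^{n+1}$. The score is nondecreasing along an unknown direction, except on a set of points that yield descent. We then inflate a Gaussian while keeping its mean score high, until it meets that set. Because the score is bounded, the variance of our estimators does not depend on $L_0$.

Fix $x\in\mathcal X$, an estimate $\hat f$ of $f(x)$, a radius $\delta\in\mathcal R$ and $\kappa\in\{0,1\}$. Let
$$d=n+1,\qquad r=\frac{\alpha}{L_0\delta}\le\frac1{60},\qquad\mathcal K=\frac{\mathcal X-x}{\delta},\qquad y_0=(4r,0)\in\mathbb R\times\mathbb R^n.$$
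For $y=(t,z)$ with $t>0$, define
$$\begin{aligned}
P(y)&=x+\frac{\delta z}{1+\kappa t},\\
\chi(y)&=\operatorname{clip}\Big(\min\Big\{\frac{t-\|z\|}{r}-1,\ 2-\frac{\operatorname{dist}(z,t\mathcal K)}{r}\Big\}\Big),\\
\psi(y,F)&=\operatorname{clip}\Big(6-30t-\frac{F-\hat f}{\alpha}\Big),\\
\varphi(y)&=\operatorname{clip}(2-2t)\,\chi(y)\,\psi\big(y,f(P(y))\big).
\end{aligned}$$
Set $\varphi=0$ for $t\le0$. Computing $\chi$ takes one projection onto $\mathcal X$. Call $y$ *admissible* if $0<t<1$ and $\chi(y)>0$. The target set is
$$\mathcal T\triangleq\{y\text{ admissible}: f(\Pi_{\mathcal X}[P(y)])\le f(x)-6\alpha\}.$$

**Lemma 4 (Properties of the score).** Suppose $|\hat f-f(x)|\le\alpha$ and $v$ defines a $(\delta,\kappa)$-descent field at $x$. Let $w=(1,v/\delta)$. Then $\varphi:\mathbb R^d\to[0,1]$ is Lipschitz, $\varphi=1$ on $\mathbb B(y_0,r)$, and $\partial_w\varphi\ge-2\cdot\mathbf 1_{\mathcal T}$ a.e.

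*Proof.* The function $\operatorname{dist}(z,t\mathcal K)$ is finite and jointly convex on $\{t>0\}$, so $\varphi$ is locally Lipschitz there. Its support lies in the compact set $\{\|z\|+r\le t\le1\}$, so $\varphi$ is Lipschitz.

On $\mathbb B(y_0,r)$ we have $3r\le t\le5r\le1/12$ and $\operatorname{dist}(z,t\mathcal K)\le\|z\|\le r$. Also $f(P(y))-\hat f\le2\alpha$. Thus all three factors of $\varphi$ equal one.

At inadmissible points $\varphi$ attains its minimum, so its derivative vanishes wherever it exists. On the open set of admissible points we examine the three factors.

The factor $\chi$ is nondecreasing along $w$, because $\|v/\delta\|\le1$ and $t\mathcal K+sv/\delta\subseteq(t+s)\mathcal K$ for $s\ge0$.

For the factor $\psi$, note that $P(y)\in\mathbb B(x,\delta)$ and
$$\partial_wP(y)=\frac{v-\kappa(P(y)-x)}{1+\kappa t}.$$
Where $\psi<1$, we have $f(P(y))>\hat f-25\alpha\ge f(x)-26\alpha$. At such points, (2) and Clarke's chain rule give $\partial_w(f\circ P)\le-30\alpha$ a.e., so this factor has nonnegative derivative along $w$. Where $\psi=1$, its derivative vanishes a.e.

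The remaining factor has derivative $-2\cdot\mathbf 1_{\{t>1/2\}}$. Hence $\partial_w\varphi\ge-2\cdot\mathbf 1_{\{t>1/2,\ \psi>0\}}$ a.e. on the admissible set. If $t>1/2$ and $\psi>0$, then $f(P(y))<\hat f-9\alpha\le f(x)-8\alpha$. Since $\frac{t}{1+\kappa t}\mathcal K\subseteq\mathcal K$, admissibility gives $\operatorname{dist}(P(y),\mathcal X)\le2r\delta=2\alpha/L_0$. Therefore $y\in\mathcal T$. ∎

We now fix the parameters. Let $\Lambda=\lceil8\ln(120d/r)\rceil$, and let $N$ be the least integer $N\ge3$ with $N\ge3\cdot10^4\Lambda^3d^3\ln N$. Set
$$M=\sqrt{2\ln N},\qquad b=N^{-1/2},\qquad\beta=\frac1{50\Lambda Nd},\qquad\gamma=\frac1{24M\sqrt{\Lambda Nd}},$$
$$J=\lceil\log_2N\rceil,\qquad B=\lceil1+J\nu^2/\alpha^2\rceil.$$
Note that $\Lambda\ge64$, $M\ge4$ and $b=\exp(-M^2/4)\le0.01$.

The score is nonlinear in $f$, so we estimate it by randomized multilevel sampling [19]. If $y$ is inadmissible, set $Z(y)=0$. Otherwise draw $l\in\{0,\ldots,J\}$ with $\mathbb P(l=j)=2^{-j}$ for $1\le j\le J$, and take $2^lB$ evaluations at $P(y)$. Let $F_j$ be the mean of the first $2^jB$ evaluations and $\psi_j=\psi(y,F_j)$. Return
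$$Z(y)=\operatorname{clip}(2-2t)\,\chi(y)\,\big(\psi_0+\mathbf 1_{\{l\ge1\}}2^l(\psi_l-\psi_{l-1})\big).$$

**Lemma 5 (Bias and moment properties of $Z$).** The function $\bar\varphi(y)\triangleq\mathbb E[Z(y)]$ takes values in $[0,1]$ and satisfies $|\bar\varphi-\varphi|\le b$. Moreover, $\mathbb E[Z(y)^2]\le4$, and $Z(y)$ uses at most $B(J+1)$ evaluations in expectation.

*Proof.* By telescoping, the last factor of $Z(y)$ has mean $\mathbb E\psi_J\in[0,1]$. Since $\psi(y,\cdot)$ is $\alpha^{-1}$-Lipschitz, the bias is at most $\nu/(\alpha\sqrt{2^JB})\le b$.

Next, $\mathbb E|F_j-F_{j-1}|^2\le\nu^2/(2^jB)$. The correction term thus has second moment at most $J\nu^2/(\alpha^2B)\le1$, which gives $(\mathbb EZ^2)^{1/2}\le2$. The expected cost is at most $B(J+2^{-J})$. ∎

---

**Algorithm 1: $\texttt{Inflate}(x,\hat f,\delta,\kappa)$**

Set $m=y_0$ and $A=rI/\sqrt{20d}$. Repeat the following epoch $\Lambda$ times.

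1. Set $a_0=s_0=0\in\mathbb R^d$, $C_0=I$ and $S_0=0\in\mathbb R^{d\times d}$.
2. For $i=0,\ldots,N-1$:
   - Set $W_i=\operatorname{clip}(I+\gamma S_i)$, $\ a_{i+1}=a_i+\beta s_i$ and $C_{i+1}=C_i+W_i/N$.
   - Draw $\theta_i$ uniformly from $[0,1]$, and set $(a,C)=(1-\theta_i)(a_i,C_i)+\theta_i(a_{i+1},C_{i+1})$.
   - Draw $u\sim\mathrm N(a,C)$. Set $\zeta=C^{-1}(u-a)$ and $y=m+Au$, and compute $Z=Z(y)$.
   - Set $s_{i+1}=s_i+Z\zeta$ and $S_{i+1}=S_i+Z(\zeta\zeta^T-C^{-1})$.
3. Replace $(m,A)$ by $(m+Aa_N,\ AC_N^{1/2})$.

Return the points $\Pi_{\mathcal X}[P(y)]$ for all admissible samples $y$. Abandon the call if it would exceed $6\Lambda NB(J+1)$ evaluations.

---

**Algorithm 2: Zeroth-order descent at all radii**

Given a failure probability $\vartheta\in(0,1)$, set $x=x_0$ and $R=\lfloor\Delta/\alpha\rfloor+1$. Perform at most $R$ rounds of the following, and then return $x$.

1. Compute an estimate $\hat f$ of $f(x)$.
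2. For every $\delta\in\mathcal R$ and $\kappa\in\{0,1\}$, make $\lceil\log_2(2R/\vartheta)\rceil$ independent calls to $\texttt{Inflate}(x,\hat f,\delta,\kappa)$.
3. Estimate $f$ at every returned point. If some estimate is at most $\hat f-3\alpha$, move $x$ to such a point. Otherwise stop.

---

The estimates in Algorithm 2 are medians of means. Let $U$ be the largest number of estimates that its loops allow. Each estimate is the median of $\lceil8\ln(2U/\vartheta)\rceil$ means of $\lceil1+4\nu^2/\alpha^2\rceil$ evaluations. By the inequalities of Chebyshev and Hoeffding, all estimates have error at most $\alpha$ with probability at least $1-\vartheta/2$.

## IV. Convergence and rate analysis

We first study Algorithm 1 under the hypotheses of Lemma 4, ignoring its evaluation budget. Let
$$q\triangleq\|A^{-1}w\|^2.$$
This quantity is small when the Gaussian $\mathrm N(m,AA^T)$ is long in the unknown direction $w$.

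We analyze a stopped copy of the algorithm. The copy stops after the first step whose sample lies in $\mathcal T$, or at the start of the first epoch with $q<1/16$, whichever comes first. From then on it continues with $Z$ replaced by zero. Steps before the stop are called *live*, and on them the copy agrees with Algorithm 1.

Fix an epoch and condition on the history at its start. Let $I_i$ indicate that step $i$ is live, which is known before that step. In the notation of Lemma 3, take
$$h(u)=\varphi(m+Au),\qquad\bar h(u)=\bar\varphi(m+Au),\qquad p_i=p(a_i,C_i).$$
Write $\hat g_i=s_{i+1}-s_i$ and $\hat H_i=S_{i+1}-S_i$. Given the past and $\theta_i$, their means are $I_ig_i$ and $I_iH_i$, where $g_i$ and $H_i$ are the quantities of Lemma 3 at the interpolated pair $(a,C)$. Lemmas 3(ii) and 5 give, for any fixed unit vector $e$,
$$\mathbb E\|\hat g_i\|^2\le4d,\qquad\mathbb E\|\hat H_i\|_F^2\le4d(d+1),\qquad\mathbb E\|\hat H_ie\|^2\le4(d+1).\tag{3}$$

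The next proof combines the random interpolation of [5] with dual averaging [20].

**Lemma 6 (An epoch loses little score).** For $0\le j\le N$,
$$\mathbb E\sum_{i<j}I_i(p_{i+1}-p_i)\ge\frac\beta2\,\mathbb E\|s_j\|^2-\frac1{10\Lambda}.\tag{4}$$
Consequently, $\mathbb E\|s_j\|\le11\sqrt{\Lambda Nd}$.

*Proof.* By Lemma 3(i) and integration over $\theta_i$, the left side of (4) equals
$$\mathbb E\sum_{i<j}\Big(\beta\,\hat g_i^Ts_i+\frac1{2N}\langle\hat H_i,W_i\rangle\Big).$$
For the first sum, $2\sum_{i<j}\hat g_i^Ts_i=\|s_j\|^2-\sum_{i<j}\|\hat g_i\|^2$. For the second, let
$$\Phi(S)=\max_{0\preceq W\preceq I}\Big\{\langle S,W\rangle-\frac1{2\gamma}\|W-I\|_F^2\Big\}.$$
Its gradient is $\operatorname{clip}(I+\gamma S)$, which is $\gamma$-Lipschitz. Also $\Phi(0)=0$, and taking $W=0$ shows $\Phi\ge-d/(2\gamma)$. Hence
$$\sum_{i<j}\langle\hat H_i,W_i\rangle\ge-\frac d{2\gamma}-\frac\gamma2\sum_{i<j}\|\hat H_i\|_F^2.$$
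By (3), the terms subtracted from $\frac\beta2\mathbb E\|s_j\|^2$ total at most
$$2\beta Nd+\frac d{4\gamma N}+\gamma d(d+1)\le\frac1{25\Lambda}+7M\sqrt{\frac{\Lambda d^3}N}\le\frac1{10\Lambda}.$$
This proves (4). Its left side telescopes over the live steps, so it is at most one. Thus $\mathbb E\|s_j\|^2\le2.2/\beta=110\Lambda Nd$. ∎

**Lemma 7 (An epoch stretches the Gaussian along $w$).** The value $q^+$ of $q$ at the end of the epoch satisfies $\mathbb E[q^+]\le\frac34q$.

*Proof.* If the epoch has no live step, then $C_N=2I$ and $q^+=q/2$. Otherwise $q\ge1/16$. Put $e=A^{-1}w/\sqrt q$ and $\mathcal U=\{u:m+Au\in\mathcal T\}$. By Lemma 4, $\partial_eh\ge-8\cdot\mathbf 1_{\mathcal U}$ a.e., so Lemma 3(iii) applies at every live step.

Write $S_je$ as $\sum_{i<j}I_iH_ie$ plus a martingale. By (3), the martingale has expected norm at most $2\sqrt{N(d+1)}$. At most one live sample lies in $\mathcal T$, so the conditional probabilities of that event, summed over live steps, have expectation at most one. Summing Lemma 3(iii) and using Lemma 6, we obtain
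$$\mathbb E\|S_je\|\le2\sqrt{N(d+1)}+M\,\mathbb E[s_j^Te]+5M\sqrt N+16M\le12M\sqrt{\Lambda Nd}=\frac1{2\gamma}.$$

Since $I-W_j\preceq\gamma(S_j^2)^{1/2}$, we have $e^TW_je\ge1-\gamma\|S_je\|$. The average $\bar W=\frac1N\sum_{j<N}W_j$ therefore satisfies $\mathbb E[e^T\bar We]\ge1/2$. Finally, $0\preceq\bar W\preceq I$ gives
$$C_N^{-1}=(I+\bar W)^{-1}\preceq I-\bar W/2.$$
The claim follows from $q^+=q\,e^TC_N^{-1}e$. ∎

**Proposition 1 (Implementing a descent step).** Suppose $|\hat f-f(x)|\le\alpha$ and $x$ has a $(\delta,\kappa)$-descent field. With probability at least $1/2$, Algorithm 1 returns a point $x'\in\mathcal X$ with $f(x')\le f(x)-6\alpha$.

*Proof.* By Markov's inequality, the initial Gaussian gives mass at least $0.95$ to $\mathbb B(y_0,r)$. The initial mean score is thus at least $0.95-b$.

Let $p_*$ be the mean score $p_{i+1}$ after the last live step of the whole run. The change of coordinates between epochs preserves the Gaussian. Summing (4) over the $\Lambda$ epochs therefore gives
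$$\mathbb E[p_*]\ge0.85-b.$$

Initially $q\le40d/r^2$. By Lemma 7 and Markov's inequality, the final $q$ is at least $1/16$ with probability at most $(640d/r^2)(3/4)^\Lambda\le0.05$.

Suppose the final $q$ is below $1/16$ and no live sample lies in $\mathcal T$. Then $p_*$ is the mean score of a Gaussian with $q<1/16$. The first coordinate of $w$ is one, so Cauchy–Schwarz shows that this Gaussian has variance at least $1/q>16$ in $t$. Since $\varphi$ vanishes unless $0<t<1$,
$$p_*\le\frac1{4\sqrt{2\pi}}+b\le0.1+b.$$
It follows that
$$0.85-b\le\mathbb P(\text{a live sample lies in }\mathcal T)+0.05+0.1+b.$$
Hence $\mathcal T$ is sampled with probability at least $2/3$. By Lemma 5 and Markov's inequality, the budget is exceeded with probability at most $1/6$. ∎

**Theorem 1 (Rate and complexity statements for Algorithm 2).** Let Assumption 1 hold, and put $\ell=\ln(2+n+L_0D/\alpha+\Delta/\alpha+1/\vartheta)$.

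(i) With probability at least $1-\vartheta$, the output $x\in\mathcal X$ satisfies $f(x)\le f(x_0)$ and
$$\Gamma_\delta(x)\le120\alpha\qquad\text{for every }\delta\in(0,D].\tag{5}$$
On the same event, $x$ satisfies the conclusion of Lemma 2(ii).

(ii) On every run, the number of function evaluations is
$$\mathcal O\Big(n^3\ell^9\Big(1+\frac\Delta\alpha\Big)\Big(1+\frac{\nu^2}{\alpha^2}\Big)\Big).$$
The number of projections onto $\mathcal X$ and of $d\times d$ eigendecompositions is $\mathcal O(n^3\ell^7(1+\Delta/\alpha))$. The constants are absolute.

(iii) In particular, with $D=\delta$ and $\alpha=\delta\epsilon/120$, a $(\delta,\epsilon)$-stationary point is found with probability at least $1-\vartheta$ using
$$\tilde{\mathcal O}\Big(n^3\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(1+\frac{\nu^2}{\delta^2\epsilon^2}\Big)\Big)$$
evaluations.

*Proof.* (i) Consider a round in which $\hat f$ is accurate and $x$ has a descent field of some type $(\delta,\kappa)\in\mathcal R\times\{0,1\}$. By Proposition 1, all calls of that type fail with conditional probability at most $\vartheta/(2R)$. So, with probability at least $1-\vartheta$, all estimates are accurate and no such failure occurs in any round.

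On this event, each move lowers $f$ by at least $\alpha$. There are thus fewer than $R$ moves, and the algorithm stops in step 3. Any returned point with value at most $f(x)-6\alpha$ would have passed the test in that step. Hence the output has no descent field of any type in $\mathcal R\times\{0,1\}$, and Lemma 2 applies.

(ii) The quantities $|\mathcal R|$, $\Lambda$, $J$, $\ln(2U/\vartheta)$ and the number of repeated calls are all $\mathcal O(\ell)$, while $N=\mathcal O(n^3\ell^4)$. There are therefore $\mathcal O(Rn^3\ell^7)$ inner steps. Each needs $\mathcal O(1)$ projections and eigendecompositions. The budget of Algorithm 1 and the median estimates together allow $\mathcal O(\ell^2(1+\nu^2/\alpha^2))$ evaluations per step.

Part (iii) follows by substitution. ∎

For an anytime scheme, run Algorithm 2 from $x_0$ in stages $j=1,2,\ldots$, with $\alpha_j=2^{-j}\Delta$ and $\vartheta_j=2^{-j}$. Let $x_k$ be the output of the last stage completed within $k$ evaluations.

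**Proposition 2 (Asymptotic guarantees).** Under Assumption 1, the following hold almost surely.

(i) For all large $k$,
$$\sup_{0<\delta\le D}\Gamma_\delta(x_k)=\mathcal O\Big(\Big[\frac{n^3\Delta}k+\Big(\frac{n^3\Delta\nu^2}k\Big)^{1/3}\Big]\ln^9k\Big).$$

(ii) Every limit point $\bar x$ of $\{x_k\}$ satisfies $0\in\partial f(\bar x)+\mathcal N_{\mathcal X}(\bar x)$.

*Proof.* By the Borel–Cantelli lemma, (5) holds at all but finitely many stages. Let $j=j(k)$ be the stage that produced $x_k$, and note that $j(k)\to\infty$.

(i) If $j\ge\log_2k$, then $\alpha_j\le\Delta/k$. Otherwise, since stage $j+1$ is unfinished,
$$k=\mathcal O\big(n^3(\ln k)^9(\Delta/\alpha_j)(1+\nu^2/\alpha_j^2)\big).$$
Solving for $\alpha_j$ gives the claim.

(ii) Apply Lemma 1 with $\delta_k=\sqrt{\alpha_j}$ and $\epsilon_k=120\sqrt{\alpha_j}$. This gives $g_k\in\partial_{\delta_k}f(x_k)$ and $x_k^+\in\mathcal X$ with $\|x_k^+-x_k\|\to0$ and $\operatorname{dist}(-g_k,\mathcal N_{\mathcal X}(x_k^+))\to0$. Pass to a subsequence along which $x_k\to\bar x$ and $g_k\to g$. Since $\partial f$ is upper semicontinuous with compact convex values, $g\in\partial f(\bar x)$. The normal cone has closed graph, so $-g\in\mathcal N_{\mathcal X}(\bar x)$. ∎

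Condition (a) below is a form of the gradient inequality of [9]. Here it yields nearly linear convergence without gradients or further structure.

**Corollary 1 (Fast rates).** Let Assumption 1 hold, and suppose one of the following.

(a) For some $\mu\in(0,1]$, $\sup_{0<\delta\le D}\Gamma_\delta(x)\ge\mu(f(x)-f^*)$ whenever $x\in\mathcal X$ and $f(x)\le f(x_0)$.

(b) $f$ is convex and $\operatorname{diam}\mathcal X\le D$. In this case set $\mu=1$.

Then a feasible point with $f(x)-f^*\le\epsilon$ is found with probability at least $1-\vartheta$ using $\tilde{\mathcal O}\big(n^3\mu^{-1}(1+\nu^2/(\mu\epsilon)^2)\big)$ evaluations. For $\nu=0$, this is polylogarithmic in $1/\epsilon$.

*Proof.* By Theorem 1(i), a run with $\alpha=\mu\Delta/240$ does not increase $f$ and ends with gap at most $\Delta/2$. Restart from its output with $\Delta$ halved until the gap bound is at most $\epsilon$, dividing $\vartheta$ among the runs. ∎

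We close with a lower bound. It uses a hidden path, an idea going back to Vavasis [21]. For exact oracles, bounds in fixed dimension are given in [22, 23].

**Proposition 3 (Optimality in $\Delta$, $\alpha$ and $\nu$).** There is an absolute constant $c_0$ with the following property. Let $T\ge16$ be an integer, $\nu\ge0$, $n\ge c_0\ln(T(2+\nu))$, $\lambda=20\ln(8T)$ and $\delta=1/(1000\lambda)$. Take $\mathcal X=\mathbb R^n$ and independent $\mathrm N(0,\nu^2)$ noise. For every randomized method making at most $T(1+n\nu^2)/40$ evaluations, there is a $9\lambda T$-Lipschitz $f$ with $f(0)-f^*\le4T+1$ on which the output $x$ satisfies
$$\mathbb P\big(f(x)\le f(0)\text{ and }\Gamma_\delta(x)\le10^{-5}/\lambda\big)\le1/2.$$

After rescaling $f$ and $\nu$, this shows that the guarantee of Theorem 1(i) requires $\tilde\Omega\big(\frac\Delta\alpha(1+\frac{\nu^2}{\alpha^2})\big)$ evaluations, already in logarithmic dimension.

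*Proof.* Draw $u_1,\ldots,u_{T+1}$ independently and uniformly from the unit sphere. Let $z_i=u_1+\cdots+u_i$, with $z_0=0$. With $\omega(s)=\exp(\lambda(s-0.6)_+)-1$, define
$$h_i(x)=\omega(\|x-z_i\|)-u_{i+1}^T(x-z_i)-4i,\qquad f=\min\{T,h_0,\ldots,h_T\}.$$
Each $h_i$ is convex, has minimum $\mu_i=-0.6-4i$, and exceeds $T$ outside $\mathbb B(z_i,0.65)$. The stated Lipschitz and gap bounds follow, and $f(0)\le0$.

We use the cap bound $\mathbb P(u_i^Te\ge s)\le\exp(-ns^2/2)$ for unit $e$. Except with probability $T^2\exp(-n/5000)$, we have $u_j^T(z_{j-1}-z_i)\ge-0.02\|z_{j-1}-z_i\|$ for all $i+2\le j\le T$. By induction, $\|z_j-z_i\|\ge1.4$ for these pairs.

*Location of acceptable outputs.* Assume this separation, and let $f(x)\le0$ and $\|x-z_T\|>0.7$. Let $i<T$ be the least index such that $h_i$ is active somewhere in $\mathbb B(x,\delta)$. Only $h_i$, $h_{i+1}$ and the constant $T$ can be active in this ball. Put $F=f-\mu_i$.

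At a point $x'$ where $h_i$ is active, $F(x')\ge0.05$. Otherwise $u_{i+1}^T(x'-z_i)\ge0.55$, so $\|x'-z_{i+1}\|^2\le0.65^2+1-1.1<0.6^2$. This would give $h_{i+1}(x')<\mu_i$, a contradiction.

On the ball, $F\ge-4$ and every subgradient of an active piece has norm at most $\lambda(F+6)$. So $F+6$ varies there by a factor of at most $\exp(2\lambda\delta)<1.003$. It follows that $F\ge0.03$ and $f<T$ throughout the ball.

The point $\bar x=z_i+0.6u_{i+1}$ satisfies $h_{i+1}(\bar x)\le h_i(\bar x)=\mu_i$ and $\|\bar x-x\|\le1.3$. By convexity, each subgradient $g$ of a piece active at $x'\in\mathbb B(x,\delta)$ obeys
$$g^T(\bar x-x)\le-F(x')+(F(x')+6)/1000\le-0.02.$$
Thus $\Gamma_\delta(x)>10^{-5}/\lambda$. An acceptable output must therefore lie in $\mathbb B(z_T,0.7)$.

*Cost of reaching that ball.* Count the output as one more query. Simulate the oracle with a state $i$, initially zero. If $i<T$ and a query lies in $\mathbb B(z_{i+1},0.7)$, increase $i$ by one. Then answer with $\min\{T,h_0,\ldots,h_i\}$ plus noise.

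The simulation is exact unless a query made in state $i$ lies in $\mathbb B(z_j,0.7)$ for some $j\ge i+2$. Since $u_j$ is then independent of the past, this has probability at most $\exp(-n/5)$ per query and per $j$.

Let $K=\lfloor n\nu^2/4\rfloor$. On entry to state $i$, the vector $u_{i+1}$ is still uniform. If $K\ge1$, freeze the state and compare the next $K$ queries with a reference run in which the linear term of $h_i$ is deleted. The reference queries are independent of $u_{i+1}$, so they meet $\mathbb B(z_{i+1},0.7)$ with probability at most $K\exp(-n/5)\le1/4$. The Kullback–Leibler divergence of the reference run from the frozen run, averaged over $u_{i+1}$, is at most $K/(2n\nu^2)\le1/8$. By Pinsker's inequality, leaving state $i$ takes at least $K+1$ queries with conditional probability at least $1/2$. This also holds trivially when $K=0$.

By binomial domination and Chebyshev's inequality, reaching state $T$ takes at least $T(K+1)/4$ queries with probability at least $3/4$. This exceeds the budget, including the output. For large $c_0$, the separation and the simulation fail with total probability at most $1/4$. Averaging over the $u_i$ yields the required $f$. ∎

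**Remark 1.**

(i) Suppose $\mathcal X=\mathbb R^n$ and $\nabla f$ has modulus of continuity $\varpi$. Then (5) gives $\|\nabla f(x)\|\le\inf_{0<\delta\le D}\{\varpi(\delta)+120\alpha/\delta\}$. The method attains the best radius without knowing $\varpi$.

(ii) For general Lipschitz functions, one cannot efficiently get close to a point with a small subgradient [24]. Under weak convexity our output does so automatically. Let $\rho>0$ be as in Lemma 2(ii), let $D>\sqrt{120\alpha/\rho}$, and let $\bar x$ minimize $f+6\rho\|\cdot-x\|^2$ over $\mathcal X\cap\mathbb B(x,D)$. Then $\|\bar x-x\|\le\sqrt{120\alpha/\rho}$ and $\operatorname{dist}(0,\partial f(\bar x)+\mathcal N_{\mathcal X}(\bar x))\le12\sqrt{120\rho\alpha}$.

(iii) Theorem 1 does not dominate smoothing in every regime. With exact values, it improves on [12] once $L_0/\epsilon$ exceeds $n$ by a polylogarithmic factor. With one prescribed radius and dominant noise, smoothing has a better dependence on $n$. Under constraints, $\Gamma_\delta/\delta$ is a weaker measure than the normal-cone residual of [13], and the vector $g$ of Lemma 1 is not computed.

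## V. Concluding remarks

A Goldstein descent step can be carried out for any Lipschitz function, over any closed convex set, from a number of value estimates that is cubic in the dimension and polylogarithmic in the Lipschitz constant. Because each step lowers $f$ itself, all radii share one objective, and a single output is stationary at all of them. The resulting complexity is optimal in the gap, the resolution and the noise level up to logarithms, and it leads to Clarke stationary limit points.

The constants and logarithmic factors have not been optimized, and we make no claim of practical efficiency. It remains open whether the factor $n^3$ can be reduced.
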